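# The jamming line of disorder-free hardcore vector spins: exponential bounds from both sides

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous $M$-component spins with two-body hardcore repulsion and no quenched disorder, on lattices of connectivity $c=\alpha M$. Neighboring spins must have cosine at most $\delta/\sqrt M$. Yoshino's replica theory of the supercooled phase predicts a jamming line $\delta_J(\alpha)$ that crosses zero at $\alpha\simeq6.73$. We show that the true SAT/UNSAT line approaches zero exponentially and does not cross it. For fixed large $\alpha$ and sufficiently large $M$, every lattice of girth at least $M$ is satisfiable at $\delta=-e^{-49\alpha}$. Conversely, large random regular lattices are unsatisfiable with high probability at $\delta=-e^{-\kappa\alpha}$, for an absolute constant $\kappa>0$. On random tree-like lattices the critical value of $\alpha$ is therefore of order $\ln(1/|\delta|)$ as $\delta\to0^-$. With fully disordered couplings it is at most $15$ for every $\delta<0$. As $\alpha\to0$ the replica prediction is correct to leading order. We do not determine the constant in the exponent.

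## 1 Introduction

Mean-field theories of glasses compute jamming within an amorphous branch of states. Whether this is the point where the constraints become unsatisfiable is a separate question. For hard spheres it is the problem of the densest packing in high dimensions.

Yoshino [1] introduced vectorial spin models in which the same question can be asked. The spins have $M\to\infty$ components and sit on tree-like lattices of connectivity $c=\alpha M$. In his theory the supercooled phase of the disorder-free model has the same free energy as a fully disordered model. With a two-body hardcore potential, the model is a continuous version of graph coloring. Its jamming line is computed in [1] and identified with the SAT/UNSAT transition.

In the limit $M\to\infty$, the published results we know of place the true threshold of a random lattice in the interval
$$-2/\sqrt\alpha\le\delta_J\le0 .$$
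The left end is the spectral bound [2]. It is asymptotically attained when the number of components is unrestricted, as shown by Banks, Kleinberg and Moore [3] and by Banks and Trevisan [4]. The right end follows from Johansson's theorem [5]: a triangle-free graph has a proper coloring with $O(c/\ln c)=o(M)$ colors, and these can be represented by orthogonal spins. Dimension bounds for orthogonal representations of random graphs [6] concern exact orthogonality, and give nothing at fixed connectivity.

In this paper we find where $\delta_J$ lies in this interval: it is $-e^{-\Theta(\alpha)}$ at large $\alpha$. On the SAT side we construct configurations in which each spin leans slightly toward the colors that none of its neighbors use. The fraction of such colors is exponentially small in $\alpha$. On the UNSAT side we show that no configuration on a random lattice can do better, up to the constant in the exponent. Here a direct first-moment count is insufficient, because the distribution of the spins is arbitrary and may make violated pairs very rare. We apply the first moment to noisy copies of the configuration at all resolutions instead.

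Section 2 defines the model and states the results. Section 3 constructs satisfying configurations, and Section 4 proves unsatisfiability. Section 5 concludes. Two technical lemmas are proved in the appendices.

## 2 Hardcore vectorial spin model

### 2.1 The jamming point

Let $G$ be a graph with $N$ vertices and maximum degree at most $c=\alpha M$. Each vertex carries a spin $\mathbf S_i=\sqrt M\,u_i$, where $u_i\in\mathbb R^M$ is a unit vector. The disorder-free hardcore model requires every gap to be nonnegative:
$$\delta-\sqrt M\,u_i\cdot u_j\ge0\qquad(i\sim j).$$
It is satisfiable (SAT) exactly when $\delta\ge\delta_J(G)$, where
$$\delta_J(G)=\sqrt M\,\min_{u}\,\max_{i\sim j}\;u_i\cdot u_j .$$

Throughout, $C$ and $\kappa$ denote positive absolute constants, which may change from line to line. "With high probability" refers to $N\to\infty$ at fixed $M$ and $c$.

### 2.2 Bounds on the jamming line

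**Theorem 1.** *Let $M$ be sufficiently large and $M^{-1/2}\le\alpha\le(\ln M)/200$. Every finite graph of maximum degree at most $c=\alpha M$ and girth at least $M$ satisfies*
$$-\delta_J(G)\ \ge\ \frac2{\sqrt\alpha}\,\max\bigl\{1-C\sqrt\alpha,\ \kappa e^{-48\alpha}\bigr\}.$$

**Theorem 2.** *Let $M\ge1$ and $\alpha=c/M\ge C$. Suppose that $\delta\le0$ and*
$$|\delta|+M^{-1/2}\ \ge\ e^{-\kappa\alpha}.$$
*Then a uniformly random $c$-regular graph is unsatisfiable at $\delta$ with high probability.*

A random regular graph has girth at least $M$ with probability bounded away from zero [7]. Both theorems therefore apply to the graph conditioned on this event, which we call the *random tree-like lattice*.

We also recall the spectral bound. With high probability the least adjacency eigenvalue is at least $-2\sqrt c$ [2]. The average of $u_i\cdot u_j$ over the edges is then at least $-2/\sqrt c$, so $\delta_J\ge-2/\sqrt\alpha$.

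**Corollary 3.** *Fix $\alpha$ and let $M$ be sufficiently large. With high probability the random tree-like lattice satisfies*
$$e^{-49\alpha}\le-\delta_J\le e^{-\kappa\alpha}\quad\text{if }\alpha\ge C,\qquad\qquad \Bigl|\delta_J+\frac2{\sqrt\alpha}\Bigr|\le C\quad\text{if }\alpha\le1 .$$

Thus, for small fixed $|\delta|$ with $\delta<0$, the lattice is SAT when $\alpha\le\frac1{49}\ln\frac1{|\delta|}$ and UNSAT when $\alpha\ge\frac1\kappa\ln\frac1{|\delta|}$.

### 2.3 Comparison with the replica result and the disordered model

The replica symmetric jamming line of [1] is $\alpha=4/\mathbb E(g-\delta)_+^2$, with $g$ a standard Gaussian. At small $\alpha$ it gives $\delta\sim-2/\sqrt\alpha$, which Corollary 3 confirms. It reaches $\delta=0$ at $\alpha=8$, a value lowered to $6.732$ by continuous replica symmetry breaking.

For $\delta<0$, Ref. [1] introduces quenched disorder to suppress antiferromagnetic order. Theorem 1 does not rely on that order, and it holds on lattices that are far from bipartite.

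Quenched disorder does change the threshold. In the fully disordered model, $u_i\cdot u_j$ is replaced by $\sum_\mu\xi_{ij}^\mu u_i^\mu u_j^\mu$, with independent standard Gaussians $\xi^\mu_{ij}$. A standard counting argument then applies on any $c$-regular graph.

By Warren's theorem [8], $m\ge n$ quadratic polynomials in $n$ variables have at most $(8em/n)^n$ strict sign patterns. Here $n=NM$ and $m=\alpha NM/2$. The overall signs of the vectors $\xi_{ij}$ are independent and uniform. Hence the probability of being SAT at some $\delta<0$ is at most
$$\bigl(4e\alpha\,2^{-\alpha/2}\bigr)^{NM}\le e^{-NM/10}\qquad(\alpha\ge15).$$

## 3 Satisfying configurations on tree-like lattices

In this section we prove Theorem 1. Standard basis vectors are written $f_a$. When convenient, we make a graph regular by attaching infinite trees to its vertices, which creates no cycles.

We use the Lovász local lemma [9] in the following form. Finitely many events can be avoided simultaneously if each has probability at most $P$, each is independent of the collection of all but $k$ of the others, and $eP(k+1)\le1$.

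### 3.1 Repairing small violations

Our constructions first leave small errors on the edges, and then remove them using spare components. For a function $d$ on the edges, put
$$\|d\|=\max_i\Bigl(\sum_{j\sim i}d_{ij}^2\Bigr)^{1/2}.$$
The next two lemmas are proved in Appendix A. They are bounded-degree relatives of the dimension reduction of Alon and Klartag [10].

**Lemma 4.** *Let $c\ge3$, $r\ge1$, $T\ge0$ and $\sqrt n\ge100\,r\ln c$. Let $x_i$ be vectors whose coordinates are indexed by vertices, with $0<|x_i|\le1$ and with support within distance $r$ of $i$. Suppose that for each $i$ the Gram matrix of $(x_j)_{j\sim i}$ has norm at most $9$. Then there are $z_i\in\mathbb R^n$ with $|z_i|^2\le1+n^{-1/4}$ and*
$$\bigl\|(z_i\cdot z_j-x_i\cdot x_j-T/\sqrt n)_+\bigr\|\le2\sqrt{c/n}\,e^{-T^2/8}+9n^{-1/4}.$$

**Lemma 5.** *Let $n$ be sufficiently large, let $3\le c\le n^2$, and let $G$ have girth at least $5$. For every $d\ge0$ there are $z_i\in\mathbb R^n$ with $|z_i|^2\le C\|d\|$ and*
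$$z_i\cdot z_j\le-d_{ij}+C\|d\|\sqrt{\frac{\ln(2+c/n)}n}\qquad\text{on every edge.}$$

### 3.2 Small $\alpha$ case

Let $\alpha\le\alpha_0$, a small absolute constant. We start from non-backtracking vectors as in [4]. Make the graph $c$-regular and set $r=\lceil\alpha^{-1/2}\rceil$. Let $N_0=1$ and $N_k=c(c-1)^{k-1}$ for $k\ge1$. Define unit vectors by
$$x_i(v)=\frac{(-1)^k}{\sqrt{rN_k}}\quad\text{if }\operatorname{dist}(i,v)=k<r,$$
and $x_i(v)=0$ otherwise. On an edge,
$$x_i\cdot x_j=-\frac2r\sum_{k=0}^{r-2}\frac{(c-1)^k}{\sqrt{N_kN_{k+1}}}\le-2\Bigl(1-\frac1r\Bigr)\frac{\sqrt{c-1}}c\le-\frac2{\sqrt c}(1-2\sqrt\alpha).$$

Let $j$ and $j'$ be distinct neighbors of $i$. The branch at $j$, the branch at $j'$ and the remaining vertices each contribute between $0$ and $1/(c-1)$ to $x_j\cdot x_{j'}$. The Gram matrix of the neighbors therefore has norm at most $4$.

Apply Lemma 4 with $n=\lfloor M/2\rfloor$ and $T=0$. Since $\alpha\ge M^{-1/2}$, the errors $d_{ij}=(z_i\cdot z_j-x_i\cdot x_j)_+$ satisfy $\|d\|\le C\sqrt\alpha$. Append the vectors of Lemma 5 in the remaining components. The resulting vectors have squared length at most $1+C\sqrt\alpha$, and their inner products on edges are at most $-\frac2{\sqrt c}(1-C\sqrt\alpha)$. After normalization,
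$$-\delta_J\ge\frac2{\sqrt\alpha}(1-C\sqrt\alpha).\tag{1}$$
We fix $\alpha_0$ so that the bracket is at least $1/2$.

### 3.3 Large $\alpha$ case

#### 3.3.1 Colorings with holes

Call a color a *hole* at $i$ if no neighbor of $i$ can use it. The vector $w_i$ below is the centered indicator of the holes at $i$.

**Lemma 6.** *Let $D$ be sufficiently large, $1\le A\le\frac14\ln D$, and $n=\lceil3D/A\rceil$. Let $H$ be a finite graph of maximum degree at most $D$ and girth at least $\sqrt D$. Then there are a proper partial coloring $\sigma$ of $H$ with $n$ colors and vectors $w_i\in\mathbb R^n$ such that, for every $i$:*

- *(a) $w_i(\sigma_j)=-1$ for every colored neighbor $j$;*
- *(b) $|w_i(a)|\le e^{A+2}$ for every color $a$;*
- *(c) $\sum_{j\sim i}(w_i\cdot w_j)^2\le Ce^{4A}D^2$;*
- *(d) at most $D/2$ neighbors of $i$ are uncolored.*

*Proof.* Make $H$ $D$-regular. Independently for each color $a$, we grow an independent set $B_a$ by a random greedy process of the kind analyzed in [11]. Each vertex receives an independent uniform label in $\{1,\dots,D\}$. In round $t$, a vertex with label $t$ joins $B_a$ if no neighbor has label $t$ and no neighbor has joined earlier.

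Let $x_t$ be the probability that the root of the $(D-1)$-ary tree has joined by round $t$. Then
$$x_0=0,\qquad x_{t+1}=x_t+\frac1D\Bigl(1-x_t-\frac1D\Bigr)^{D-1}.$$
Stop at the first round $R$ with $x_R\ge A/D$. Each increment up to that round lies between $e^{-A-2}/D$ and $1/D$. Hence
$$R\le Ae^{A+2}+1\le D^{1/3},\qquad \eta:=(1-x_R)^{D-1}\ge e^{-A-2}.$$

Let $\sigma_i$ be the least $a$ with $i\in B_a$, if there is one, and put
$$w_i(a)=\eta^{-1}\,\mathbf 1\{\text{no neighbor of }i\text{ lies in }B_a\}-1 .$$
Properties (a) and (b) always hold.

Fix $i$. Properties (c) and (d) at $i$ depend only on the labels within distance $R+2$ of $i$, and this ball is a tree. Call a vertex *$a$-active* if its label for color $a$ is at most $R$. An inactive vertex can be deleted without changing $B_a$.

The number $k_v$ of colors for which $v$ is active is binomial with mean at most $4D^{1/3}$. Except with probability $(D+1)e^{-\sqrt D}$, we therefore have $k_v\le\sqrt D$ at $i$ and at all its neighbors.

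*Property (d).* Condition on the labels of $i$, with $k_i\le\sqrt D$. Over the neighbors $j$ and the colors $a$ for which $i$ is inactive, the events $j\in B_a$ are independent with probability $x_R$. A given neighbor misses all these colors with probability at most $e^{-(n-\sqrt D)A/D}\le e^{-2}$. By Hoeffding's inequality, (d) fails with probability at most $e^{-D/4}$.

*Property (c).* For $j\sim i$, call the pair $(j,a)$ *free* if neither $i$ nor $j$ is $a$-active. Condition on all labels of $i$ and its neighbors. For each pair $(j,a)$ that is not free, condition also on the $a$-labels in the branch at $j$. This determines $w_i$.

The variables $w_j(a)$ of the free pairs remain independent, and they have mean zero by the choice of $\eta$. So the sums
$$X_j=\sum_{a:\,(j,a)\text{ free}}w_i(a)w_j(a)$$
are independent and sub-Gaussian with variance parameter $n\eta^{-4}$. This gives $\mathbb E\exp(\eta^4X_j^2/4n)\le\sqrt2$, and hence
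$$\mathbb P\Bigl(\sum_jX_j^2>4Dn\eta^{-4}\Bigr)\le e^{-D/2}.$$
The other terms satisfy $|w_i\cdot w_j-X_j|\le(k_i+k_j)\eta^{-2}\le2\sqrt D\,\eta^{-2}$. Property (c) follows.

Altogether, failure at $i$ has probability at most $(D+3)e^{-\sqrt D}$. It is independent of the failures at all but $D^{2R+5}$ vertices. Since $R\le D^{1/3}$, the local lemma applies. ∎

#### 3.3.2 The configuration

Let $\alpha_0\le\alpha\le(\ln M)/200$. Set
$$A=1+16\alpha,\qquad b=b_0e^{-3A},\qquad D_\ell=\lfloor c/2^\ell\rfloor,$$
where $b_0$ is a small absolute constant.

Let $V_0$ be the whole vertex set. As long as $D_\ell\ge\sqrt c$, apply Lemma 6 to $G[V_\ell]$ with $D=D_\ell$, and let $V_{\ell+1}$ be the set of uncolored vertices. The lemma applies at every stage, by (d) and because $A\le\frac18\ln c$. The final set $V_*$ induces a graph of maximum degree less than $\sqrt c$.

Give each stage its own block of components. Together the blocks use at most $6c/A+\log_2c+1\le M/2$ components. In block $\ell$, assign to $i\in V_\ell$ the vector
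$$f_{\sigma_i}+\frac b{\sqrt M}\,w_i^{(\ell)},$$
omitting the first term if $i$ is not colored at this stage. Vertices outside $V_\ell$ receive zero. Let $y_i$ be the concatenation of the blocks. Each vertex is colored at most once, so $|y_i|\le1+be^{A+2}$ by (b).

For every edge not inside $V_*$, there is a stage at which both ends are present and at least one is colored. By (a), every edge therefore satisfies
$$y_i\cdot y_j\le-\frac b{\sqrt M}+d_{ij},\qquad d_{ij}=\frac b{\sqrt M}\mathbf 1\{i,j\in V_*\}+\frac{b^2}M\sum_\ell\bigl|w_i^{(\ell)}\cdot w_j^{(\ell)}\bigr| .$$
By (c),
$$\|d\|\le b\,\bigl(c^{1/4}M^{-1/2}+Cb_0\,\alpha e^{-A}\bigr).$$

Append the vectors of Lemma 5 in $\lfloor M/2\rfloor$ unused components. Take $b_0$ small and $M$ large. Then the error term of that lemma is at most $b/(2\sqrt M)$, and all squared lengths are at most $2$. After normalization,
$$-\delta_J\ge b/4=\kappa e^{-48\alpha}.\tag{2}$$
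Equations (1) and (2) prove Theorem 1, after adjusting the constants. ∎

## 4 Unsatisfiability on random regular lattices

We now prove Theorem 2. Two independent spins have a nonnegative mean inner product, whereas neighboring spins in a solution have a nonpositive inner product. We show that these two distributions are too close for both statements to hold.

The argument is a two-body analogue of sampling in subspaces of $L_1$ [12], organized by chaining mutual information [13]. We write $I$ for mutual information and $H$ for entropy.

### 4.1 Distribution of a neighboring pair

Fix $\delta\le0$, and suppose that the probability of being SAT does not tend to zero. For a configuration $u$, let $\pi_u$ be the distribution of $(u_i,u_j)$ on a uniformly chosen oriented edge.

The symmetric probability measures on pairs of unit vectors with $u\cdot u'\le\delta/\sqrt M$ form a weakly compact set. So this set contains a measure $\pi$ such that, for every neighborhood $O$ of $\pi$,
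$$\limsup_{N\to\infty}\ \mathbb P(\pi_u\in O\text{ for some }u)>0.\tag{3}$$
Let $\mu$ be its marginal.

The next lemma is the edge form of an entropy inequality of Backhausz and Szegedy [14, Theorem 4]. We include its proof.

**Lemma 7.** *Let $(u,u')\sim\pi$. Let $Y$ and $Y'$ be obtained by passing $u$ and $u'$ independently through the same channel, with output in a Euclidean space. Then*
$$I(Y;Y')\le\frac2c\,I(u;Y).$$

*Proof.* The left side is a supremum over finite quantizations of the output, and quantization can only reduce the right side. So we may assume the output alphabet is finite. By approximation in $L^1(\mu)$, we may also assume the channel $W(y|u)$ is continuous in $u$.

We use the standard count in the configuration model (see [15]). The expected number of labelings whose oriented-edge distribution is $\nu$, with marginal $\nu_1$, is at most
$$N^{O(1)}\exp\Bigl(N\bigl[\tfrac c2H(\nu)-(c-1)H(\nu_1)\bigr]\Bigr).$$
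When $\nu$ is the law of $(Y,Y')$, the bracket equals $H(Y)-\frac c2I(Y;Y')$.

Fix $\varepsilon>0$ and a configuration with $\pi_u$ close enough to $\pi$. Draw the labels $y_i\sim W(\cdot|u_i)$ independently. By Chebyshev's inequality, for large $N$ the following both hold with probability at least $1/2$:

- the edge distribution of $y$ is within $\varepsilon$ of the law of $(Y,Y')$;
- $\prod_iW(y_i|u_i)\le e^{-N(H(Y|u)-\varepsilon)}$.

The graph therefore has at least $\frac12e^{N(H(Y|u)-\varepsilon)}$ labelings with the first property. Compare this with the expected number, using (3), and let $\varepsilon\to0$. We obtain $H(Y|u)\le H(Y)-\frac c2I(Y;Y')$. ∎

### 4.2 Rescaled spins

Shortening a spin does not change the sign of its inner products. We use this to remove directions that are carried by few spins, following the reweighting idea of [16].

**Lemma 8.** *There is a measurable $\rho(u)\in[0,1]$ with $\mu(\rho=1)\ge3/4$ such that $v=\rho(u)u$ and $\Sigma=\mathbb E\,vv^{\mathsf T}$ satisfy $vv^{\mathsf T}\preceq4M\Sigma$ almost surely.*

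*Proof.* Work in the span of the support of $\mu$. Set $\omega_0=1$ and
$$\Sigma_n=\mathbb E\,\omega_nuu^{\mathsf T},\qquad \omega_{n+1}(u)=\min\Bigl\{1,\frac{4M}{u^{\mathsf T}\Sigma_n^{-1}u}\Bigr\}.$$
By induction the $\omega_n$ are positive and nonincreasing in $n$. Hence
$$\mathbb E[\omega_{n+1}u^{\mathsf T}\Sigma_n^{-1}u]\le\mathbb E[\omega_nu^{\mathsf T}\Sigma_n^{-1}u]\le M .$$
The first integrand equals $4M$ wherever $\omega_{n+1}<1$, so $\mu(\omega_{n+1}<1)\le1/4$. Also $\omega_{n+1}uu^{\mathsf T}\preceq4M\Sigma_n$. Both statements pass to the limit $\rho^2=\lim\omega_n$. ∎

From now on all vectors lie in the range of $\Sigma$. The rescaled spin $v$ belongs to the convex set
$$\mathcal C=\{x:\ |x|\le1,\ x^{\mathsf T}\Sigma^{-1}x\le4M\}.$$

Write $\mathbb E_\pi$ for the average over a neighboring pair, and $\mathbb E_0$ for the average over an independent pair with law $\mu\otimes\mu$. Define
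$$K=v\cdot v',\qquad L=\mathbb E_0|K|,\qquad\varphi(x)=2x+|x| .$$

For an independent pair, $\mathbb E_0K=|\mathbb Ev|^2\ge0$, so $\mathbb E_0\varphi(K)\ge L$. For a neighboring pair $K\le0$, so $\varphi(K)=K$. With probability at least $1/2$ neither spin of the pair has been shortened. Therefore
$$\mathbb E_0\varphi(K)-\mathbb E_\pi\varphi(K)\ \ge\ L+\frac{|\delta|}{2\sqrt M}.\tag{4}$$
Since $|K|\le1$, we also have
$$L\ge\mathbb E_0K^2=\operatorname{Tr}\Sigma^2\ge\frac{(3/4)^2}M\ge\frac1{2M}.\tag{5}$$
It remains to bound the left side of (4) from above.

### 4.3 Hierarchy of noisy observations

Let $q\ge1$ be a parameter, to be chosen proportional to $\alpha$. For $k\in\mathbb Z$ define the resolutions
$$s_k=2^{-k}s_0,\qquad s_0=e^{q/2}/\sqrt M .$$
With independent standard Gaussian vectors $g_k$, define the observations
$$Y_k=v+s_kg_k\quad(k\le0),\qquad\quad Y_k=\bigl(Y_0,\ v+s_k(4M\Sigma)^{-1/2}g_k\bigr)\quad(k\ge1).$$
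Let $\hat v_k=\mathbb E[v|Y_k]\in\mathcal C$. Define $\hat v_k'$ in the same way from the second spin, with independent noise. Put
$$K_k=\hat v_k\cdot\hat v_k',\qquad\Delta_k=\varphi(K_k)-\varphi(K_{k-1}),\qquad I_k=I(u;Y_k).$$

We need three properties of the increments $\Delta_k$.

*Mean size.* For an independent pair, $K_k$ is a conditional expectation of $K$. Since $|\varphi(x)|\le3|x|$,
$$\mathbb E_0|\Delta_k|\le6L.\tag{6}$$

*Tails.* The observation $Y_k$ includes $v+\zeta$, where $\zeta$ is Gaussian noise with $\operatorname{Var}(\zeta\cdot x)\le s_k^2$ for every $x\in\mathcal C$. Thus $v-\hat v_k=\mathbb E[\zeta|Y_k]-\zeta$. For fixed $x\in\mathcal C$ and $p\ge2$, the variable $(v-\hat v_k)\cdot x$ has $L^p$ norm at most $2s_k\sqrt p$, and $L^2$ norm at most $s_k$. Now write
$$K-K_k=(v-\hat v_k)\cdot v'+\hat v_k\cdot(v'-\hat v_k').\tag{7}$$
Under $\mathbb E_0$, the two factors in each term are independent. Since $\varphi$ is $3$-Lipschitz,
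$$(\mathbb E_0|\Delta_k|^p)^{1/p}\le36\,s_k\sqrt p\qquad(p\ge2).\tag{8}$$

*Information.* The increment $\Delta_k$ depends only on $(Y_{k-1},Y_k)$ and $(Y'_{k-1},Y'_k)$. Let $Q_k$ be the mutual information of these two variables for a neighboring pair. It equals the relative entropy between their joint laws under $\mathbb E_\pi$ and $\mathbb E_0$. By Lemma 7 and the independence of the noises,
$$Q_k\le\frac2c\,(I_{k-1}+I_k).\tag{9}$$

The following lemma, proved in Appendix B, combines these properties.

**Lemma 9.** *Let $\mathbb P$ have relative entropy $Q$ with respect to $\mathbb P_0$. Let $\Delta$ be bounded, with $(\mathbb E_0|\Delta|^p)^{1/p}\le36s\sqrt p$ for all $p\ge2$. Then for all $q\ge1$ and $0<\theta\le1$,*
$$|\mathbb E\Delta-\mathbb E_0\Delta|\le\frac{Cs\sqrt q}\theta\,Q+\theta\,\mathbb E_0\min\Bigl\{|\Delta|,\frac{\Delta^2}{s\sqrt q}\Bigr\}+Cse^{-q}.$$

Write $\epsilon_k=|\mathbb E_\pi\Delta_k-\mathbb E_0\Delta_k|$. As $k\to+\infty$, $\hat v_k\to v$ in $L^2$, so $K_k\to K$ in mean under both laws. For $k\le0$, the capacity bound for the Gaussian channel gives
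$$I_k\le\frac1{2s_k^2}.\tag{10}$$
By Lemma 7 and Pinsker's inequality, the two averages of $\varphi(K_k)$ therefore agree in the limit $k\to-\infty$. Telescoping gives
$$|\mathbb E_0\varphi(K)-\mathbb E_\pi\varphi(K)|\le\sum_{k\in\mathbb Z}\epsilon_k.\tag{11}$$

### 4.4 Coarse scales: $k\le0$

Apply Lemma 9 with $q+|k|$ in place of $q$, and with $\theta=2^{-|k|/2}/100$. By (6), (8), (9) and (10),
$$\epsilon_k\le\frac{C\,2^{-|k|/2}\sqrt{q+|k|}}{c\,s_0}+\frac{6L}{100}\,2^{-|k|/2}+Cs_0e^{-q}(2/e)^{|k|}.$$
Summing these bounds gives
$$\sum_{k\le0}\epsilon_k\le\frac L4+\frac{C\sqrt q}{c\,s_0}+Cs_0e^{-q}.\tag{12}$$

### 4.5 Fine scales: $k\ge1$

#### 4.5.1 Reduction to one Gaussian channel

Put
$$a=\Sigma^{1/2}(v-\hat v_0),\qquad r_k=2\sqrt M/s_k .$$
Given $Y_0$, the second part of $Y_k$ is equivalent to $r_ka+g_k$. For a standard Gaussian vector $g$, define
$$m(r)=\mathbb E\bigl|a-\mathbb E[a\,|\,ra+g]\bigr|^2,\qquad J(r)=I(a;ra+g),\qquad\Theta=\int_0^\infty m(r)\,dr .$$

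The chain rule gives $I_k\le I_0+J(r_k)$. Since $\mathbb E\,\hat v_k\hat v_k^{\mathsf T}\preceq\Sigma$, each term in (7) has second moment under $\mathbb E_0$ at most
$$\mathbb E\,|\Sigma^{1/2}(v-\hat v_k)|^2\le m(r_k).$$
Consequently,
$$\mathbb E_0\Delta_k^2\le C\bigl(m(r_{k-1})+m(r_k)\bigr)\qquad(k\ge2).\tag{13}$$

The function $m$ is nonincreasing, and the identity of Guo, Shamai and Verdú [17] states that $J(r)=\int_0^rt\,m(t)\,dt$. Hence $\sum_kr_km(r_k)\le2\Theta$ and $\sum_kJ(r_k)/r_k\le2\Theta$. In terms of $s_k$,
$$\sum_{k\ge1}\frac{m(r_k)}{s_k}\le\frac\Theta{\sqrt M},\qquad\sum_{k\ge1}s_kJ(r_k)\le4\sqrt M\,\Theta.\tag{14}$$

#### 4.5.2 Evaluation of the area $\Theta$

The key estimate is that $\Theta$ is controlled by the same quantity $L$ that appears in (4). Its proof is a penalized version of the comparison between least-squares and Bayes errors used by Zadik [18]; see also [19].

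**Lemma 10.** $\Theta\le C\sqrt{qM}\,(L+s_0e^{-q})$.

*Proof.* Let $\xi=\Sigma^{-1/2}v'$, with $v'$ an independent copy of $v$. Then $\mathbb E\,\xi\xi^{\mathsf T}$ is the identity and $|\xi|^2\le4M$. Define the norm $\|b\|_1=\mathbb E_\xi|b\cdot\xi|$. Since $a\cdot\xi=(v-\hat v_0)\cdot v'$,
$$\mathbb E\|a\|_1\le2L,\qquad\mathbb E|a|^2\le s_0^2 .$$

Let $T=6\sqrt{qM}$ and
$$h(g)^2=\mathbb E_\xi\bigl[(g\cdot\xi)^2\,\mathbf 1\{|g\cdot\xi|>T\}\bigr].$$
Given $\xi$, the variable $g\cdot\xi$ is Gaussian with variance at most $4M$. By Cauchy–Schwarz, $\mathbb Eh^2\le10Me^{-2q}$. For every vector $b$,
$$g\cdot b=\mathbb E_\xi\bigl[(g\cdot\xi)(b\cdot\xi)\bigr]\le T\|b\|_1+h(g)\,|b| .\tag{15}$$

For $r>0$, consider
$$F(r)=\mathbb E\,\max_b\Bigl\{g\cdot(b-a)-\frac r2|b-a|^2-T\|b\|_1+T\|a\|_1\Bigr\}.$$
Choosing $b=a$ shows that $F\ge0$. Applying (15) to $b-a$ shows that
$$F(r)\le4TL+\frac{\mathbb Eh^2}{2r}.$$

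The maximizer at parameter $r'$ is unique and depends only on $r'a+g$. It is thus an estimator of $a$, and its mean squared error is at least $m(r')$. Using it as a trial point at $r<r'$ gives
$$F(r)-F(r')\ge\tfrac12(r'-r)\,m(r').$$
Summing over fine partitions yields $\int_t^\infty m\le2F(t)$. Since also $m\le s_0^2$,
$$\Theta\le ts_0^2+8TL+\frac{10Me^{-2q}}t .$$
Take $t=\sqrt M\,e^{-q}/s_0$. ∎

### 4.6 Summing over the scales

For $k\ge1$, apply Lemma 9 with the same $q$ and $\theta$ at every scale. For its middle term, use (6) when $k=1$ and (13) when $k\ge2$. By (9), (10) and (14),
$$\sum_{k\ge1}\epsilon_k\le\frac{C\sqrt q}{\theta c}\Bigl(\frac1{s_0}+\sqrt M\,\Theta\Bigr)+6\theta L+\frac{C\theta\,\Theta}{\sqrt{qM}}+Cs_0e^{-q}.$$
By Lemma 10, there is an absolute constant $C_1\ge1$ such that
$$\sum_{k\ge1}\epsilon_k\le C_1\Bigl(\frac q{\theta\alpha}+\theta\Bigr)(L+s_0e^{-q})+\frac{C\sqrt q}{\theta c\,s_0}+Cs_0e^{-q}.\tag{16}$$

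Choose
$$\theta=\frac1{8C_1},\qquad q=\theta^2\alpha .$$
Then $q\ge1$ for $\alpha\ge C$, and the coefficient of $L$ in (16) is $1/4$. Since $s_0=e^{q/2}/\sqrt M$, every other error term in (12) and (16) is at most $Ce^{-q/2}/\sqrt M$. Combining (4), (11), (12) and (16), we obtain
$$L+\frac{|\delta|}{2\sqrt M}\le\frac L2+\frac{Ce^{-q/2}}{\sqrt M}.$$
With (5), this gives
$$|\delta|+M^{-1/2}\le Ce^{-\theta^2\alpha/2}.$$

Take $\kappa=\theta^2/4$. For $\alpha$ above an absolute constant, the right side is less than $e^{-\kappa\alpha}$, which contradicts the hypothesis of Theorem 2. Hence the probability of being SAT tends to zero. ∎

## 5 Conclusions

We have located the SAT/UNSAT line of the two-body disorder-free hardcore model on random tree-like lattices, taking $N\to\infty$ and then $M\to\infty$. It follows the replica prediction $-2/\sqrt\alpha$ at small $\alpha$, and it is $-e^{-\Theta(\alpha)}$ at large $\alpha$.

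The equivalence between self-generated and quenched randomness proposed in [1] therefore cannot be extended from the supercooled phase to the satisfiability threshold. For $\alpha\ge15$ there is an interval of negative $\delta$ on which the disorder-free model is SAT and the disordered model is UNSAT. On random lattices this interval is exponentially narrow in $\alpha$. Our results do not test the replica description of the supercooled branch itself, or its critical exponents.

The constant in the exponent remains open, and we have not optimized the value $49$. It would also be interesting to treat Ising spins. Theorem 2 applies to them, but the construction of Section 3 needs continuous components.

## A Proofs of Lemmas 4 and 5

### A.1 Random projection

Let $\Gamma$ be a matrix with $n$ rows and independent $\mathcal N(0,1/n)$ entries, and put $z_i=\Gamma x_i$. Except with probability $2e^{-\sqrt n/8}$, the ratio $\lambda_i=|z_i|^2/|x_i|^2$ is within $n^{-1/4}$ of $1$. Condition on such a $z_i$. For $j\sim i$,
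$$z_i\cdot z_j=\lambda_i\,x_i\cdot x_j+\zeta_j ,$$
where $\zeta$ is a centered Gaussian vector. Its variances are at most $2/n$, and its covariance matrix has norm at most $18/n$.

The Gram bound gives $\sum_j(x_i\cdot x_j)^2\le9$. Replacing $\lambda_i$ by $1$ therefore costs at most $3n^{-1/4}$ in Euclidean norm.

The quantity $\bigl(\sum_j(\zeta_j-T/\sqrt n)_+^2\bigr)^{1/2}$ is a $1$-Lipschitz function of $\zeta$, with mean at most $\sqrt{2c/n}\,e^{-T^2/8}$. By Gaussian concentration, it exceeds its mean by $6n^{-1/4}$ with probability at most $e^{-\sqrt n}$.

Thus the claim fails at $i$ with probability at most $3e^{-\sqrt n/8}$. This event depends only on the columns of $\Gamma$ within distance $r+1$ of $i$. It is therefore independent of all but $c^{2r+3}$ of the others, and the local lemma proves Lemma 4. ∎

### A.2 Iterated repair

We may assume $\|d\|>0$. Set
$$d^{(0)}=d,\qquad E_\ell=4^{-\ell}\|d\|,\qquad n_\ell=\lfloor n/2^{\ell+1}\rfloor,\qquad\ell_*=\lceil\log_4\sqrt n\rceil .$$
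For $\ell<\ell_*$ we have $n_\ell\ge n^{3/4}/4$.

Suppose $\|d^{(\ell)}\|\le E_\ell$. We use a weighted form of the star vectors of [20]:
$$x_i=\frac1{\sqrt2}\Bigl(f_i-\frac1{E_\ell}\sum_{k\sim i}d^{(\ell)}_{ik}f_k\Bigr).$$
Then $|x_i|\le1$. Since there are no triangles, $x_i\cdot x_j=-d_{ij}^{(\ell)}/E_\ell$ on edges.

To check the Gram condition, split $\sum_{j\sim i}t_jx_j$ into its parts at distances $0$, $1$ and $2$ from $i$. Each part has norm at most $|t|/\sqrt2$; for the last part this uses the absence of $4$-cycles. The Gram matrix therefore has norm at most $9$.

Apply Lemma 4 in dimension $n_\ell$ with $T_\ell^2=40\ln(2+c/n_\ell)$. For large $n$ its error bound is at most $1/4$. Multiplying the vectors by $\sqrt{E_\ell}$ gives $z_i^{(\ell)}$ with $|z_i^{(\ell)}|^2\le2E_\ell$ and
$$z_i^{(\ell)}\cdot z_j^{(\ell)}\le-d_{ij}^{(\ell)}+d_{ij}^{(\ell+1)}+\frac{E_\ell T_\ell}{\sqrt{n_\ell}},$$
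for some $d^{(\ell+1)}\ge0$ with $\|d^{(\ell+1)}\|\le E_{\ell+1}$.

Concatenate these vectors over $\ell<\ell_*$. The total dimension is at most $n$, and the squared lengths are at most $3\|d\|$. The terms $d^{(\ell)}$ telescope, leaving $d^{(\ell_*)}_{ij}\le\|d\|/\sqrt n$. Finally,
$$\sum_\ell\frac{E_\ell T_\ell}{\sqrt{n_\ell}}\le C\|d\|\sqrt{\frac{\ln(2+c/n)}n}.$$
This proves Lemma 5. ∎

## B Proof of Lemma 9

Put $\sigma=36s$, $\tau=2e\sigma\sqrt q$ and $\lambda=\theta/\tau$. The variational formula for relative entropy, together with $\ln x\le x-1$, gives
$$\mathbb E\Delta-\mathbb E_0\Delta\le\frac Q\lambda+\mathbb E_0\,\frac{e^{\lambda\Delta}-1-\lambda\Delta}\lambda .$$
The first term is $Cs\sqrt q\,Q/\theta$.

Where $|\Delta|\le\tau$, the last integrand is at most
$$\lambda\Delta^2\le\theta\min\{|\Delta|,\Delta^2/(s\sqrt q)\}.$$

Where $|\Delta|>\tau$, it is at most $\lambda\Delta^2e^{|\Delta|/\sigma}$. The moment bound with $p=2q$ gives $\mathbb P_0(|\Delta|>\tau)\le e^{-2q}$. The moment bounds also give $\mathbb E_0[\Delta^4e^{2|\Delta|/\sigma}]\le C\sigma^4$. By Cauchy–Schwarz, this region contributes at most $C\lambda\sigma^2e^{-q}\le Cse^{-q}$.

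The same argument applies to $-\Delta$. ∎
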